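# Line Arrangements as Common Decision Surfaces of Nearest-Neighbor and Potential-Function Classifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nearest-neighbor rule and an exponential potential-function classifier designed from the same samples can share a decision surface only if it is a union of hyperplanes. We ask which unions occur. The question is answered for lines in general position in the plane, when the potentials may carry positive weights and the scale parameter may be chosen. Such a set of lines occurs if and only if no perpendicular to one of them meets the set only at its crossing points. Thus two crossing lines must be perpendicular, three lines may form any triangle except a right one, and almost every set of three or more lines occurs. For rational lines the weights can be replaced by repetition of samples, with classes of equal size. An algorithm for testing the condition is given.

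## 1. INTRODUCTION

Srihari, White, and Snabb [1] studied the sample sets for which the nearest-neighbor (n-n) rule [2] and the potential-function (pf) classifier [3] have identical decision surfaces. Each of their examples is a family of parallel hyperplanes or the set of mirrors of a finite reflection group. Mirror systems also appear in the theorem of Agranovsky and Quinto [4] on the points at which a planar heat flow with compactly supported data vanishes for all time. This corresponds to fixing the samples and using every scale parameter at once.

Here we prescribe the surface and look for the samples, at a single value of the scale parameter. Either classifier alone can produce any set of lines: the n-n rule by the construction of [5], and the weighted pf classifier by a product of hyperbolic sines. The difficulty is to make one labeled sample set serve both. For lines in general position in the plane, we show that with positive weights there is exactly one obstruction, and that it is almost never present when there are three or more lines. For rational lines the result holds for the unweighted classifiers of [1], provided samples may be repeated.

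## 2. PRELIMINARIES

A *design set* is a real function $\mu$ on $R^d$ with finite support. The points $a$ of the support are the samples. The sign of $\mu(a)$ gives the class of $a$, and $|\mu(a)|$ is its weight. For $h>0$, the pf classifier decides by the sign of

$$F_\mu(x)=\sum_a\mu(a)e^{-h|x-a|^2},\tag{1}$$

and its surface is the zero set of $F_\mu$. The n-n rule ignores the weights, and its surface consists of the points having a nearest sample in each class. If both classes are present and both surfaces equal $D$, we call $D$ an *identity surface*. Integer weights amount to repeating samples.

The n-n surface is the union of the Voronoi facets between unlike samples, and $F_\mu$ is analytic. An identity surface is therefore a finite union of hyperplanes $H_1,\dots,H_m$, across each of which the n-n decision changes. Let $u_j$ be a unit vector perpendicular to $H_j$, let $\ell_j$ be the corresponding signed distance, and let $\pi_j$ be the orthogonal projection onto $H_j$. Up to an exchange of classes, the n-n decision off $D$ is the *color*

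$$\sigma(x)=\operatorname{sgn}\prod_j\ell_j(x).$$

We call $\mu$ *admissible* if $\sigma(a)\mu(a)>0$ at every sample.

A *normal* of $H_j$ is a line $L$ parallel to $u_j$. Its *foot* $\gamma(L)$ is its intersection with $H_j$, and we write $\ell_L=\ell_j$. Its *imbalance* is

$$\Delta_\mu(L)=\sum_{a\in L}\mu(a)e^{-h\ell_L(a)^2}.$$

Summing over the normals of $H_j$ gives

$$F_\mu(x)=\sum_L\Delta_\mu(L)e^{-h|x-\gamma(L)|^2},\qquad x\in H_j.\tag{2}$$

Gaussians with distinct centers are linearly independent, so $F_\mu$ vanishes on $H_j$ iff all these imbalances vanish. This is the weighting condition of [1, Theorem 2]. Sets with vanishing line sums are known in discrete tomography as switching components [6]; here their signs are prescribed as well.

Except in Lemma 1 and Section 5, $D$ is a union of $m\ge2$ lines in $R^2$ in *general position*: no two are parallel and no three are concurrent. Their crossing points are the *vertices*. We consider the condition

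**(N)** *Every normal that is not contained in $D$ has points of both colors.*

The color along a line changes exactly where the line crosses $D$ away from a vertex. Thus (N) fails iff some normal meets $D$ only at vertices.

## 3. IDENTITY CONDITIONS

We first show that (N) is necessary.

**LEMMA 1.** *Every identity surface in $R^d$ satisfies* (N).

*Proof.* Let $L\not\subset D$ be a normal of $H_j$ with foot $y$. Among the projections of the samples on $H_j$, let $\gamma$ be nearest to $y$. The normal at $\gamma$ has zero imbalance, so it contains samples of both classes. Let $a$ be any of them, and put $x=a+y-\gamma\in L$. For every sample $b$,

$$|x-b|\ge|y-\pi_jb|\ge|y-\gamma|=|x-a|.$$

Hence $a$ is a nearest sample of $x$, and every nearest sample $b$ has $\ell_j(b)=\ell_j(x)$. The set of nearest samples is therefore constant on $L$ near $x$. If $x$ were in $D$, a segment of $L$ would be in $D$, and hence all of $L$. So $x\notin D$, and $x$ has the color of $a$. ∎

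The converse requires a construction. Let $B_R$ be the closed disc of radius $R$ about the origin. For all large $R$ it contains the vertices, and

$$\pi_jx\in B_R\quad\text{whenever}\quad |x|\le R+4,\ \ |\ell_i(x)|\le1,\ \ i\ne j.\tag{3}$$

The n-n surface will be held in place by mirror pairs of samples, the *sentinels* of Aloupis et al. [5]. We need the following form of their construction.

**LEMMA 2.** *For each small $\delta>0$ there is a finite set $G$ of mirror pairs of opposite colors, each within $\delta$ of the segment $H_j\cap B_{R+1}$ of its own line, with the following property. Let $S\supset G$ be a finite set disjoint from $D$ and labeled by $\sigma$. Suppose each $a\in S\setminus G$ is at least $\delta$ from the vertices, and that for each $j$ either*

- *the mirror image of $a$ in $H_j$ belongs to $S$, or*
- *$|\ell_j(a)|\ge\delta$ and $\pi_ja\in B_R$.*

*Then the n-n surface of $S$ is $D$.*

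*Proof.* Take $\delta'$ much smaller than $\delta$, and draw the circle of radius $\delta$ about each vertex. For each of the four half-lines leaving the vertex, put a mirror pair on the circle within $\delta'$ of the half-line. Add pairs outside the circles so that every point of $H_j\cap B_{R+1}$ on or outside them is within $\delta'$ of a sentinel of $H_j$. Keep all pairs within $\delta'$ of their own segments.

Let $a\in S$ have no mirror image in $H_j$ among the samples. Then $|\ell_j(a)|>\delta'$ and $\pi_ja\in B_R$. We claim that every nonvertex point $y\in H_j$ is nearer to some sentinel of $H_j$ than to $a$. This is clear for $y\in B_{R+1}$ on or outside the circles. If $y\notin B_{R+1}$, let $y'$ be the nearer end of $H_j\cap B_{R+1}$. Then $|y-a|\ge|y-y'|+1$, and a sentinel near $y'$ will do.

If $y$ is inside the circle about $v$, let $g$ be a sentinel on that circle for the half-line containing $y$. The affine function $|z-a|^2-|z-g|^2$ of $z$ is nonnegative at $v$ and positive where the half-line meets the circle. It is therefore positive at $y$, which proves the claim.

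Thus every nonvertex point of $D$ has two nearest samples, and $D$ meets the interior of no Voronoi cell. Each cell then lies in the closure of the region of $R^2\setminus D$ containing its sample. So the n-n decision is $\sigma$ off $D$, and there is a tie on $D$. ∎

An imbalance will be canceled by placing a new sample on the normal. This unbalances the other normals through that sample, and the next lemma will keep the resulting process within a finite set.

Let $\Lambda$ be a finitely generated subgroup of $R^2$, and put $\Lambda_j=\Lambda\cap Ru_j$. Assume that every $\Lambda_j$ is nonzero, and that any three of them contain nonzero elements, one from each, with sum zero. Identify $\Lambda$ with the integer lattice of a Euclidean space $E$, and let $P:E\to R^2$ be the linear map extending the inclusion of $\Lambda$. Let $E_j$ be the span of $\Lambda_j$ in $E$, and let $N_j=E_j\cap\ker P$. For a set $J$ of indices, let $E_J$ and $N_J$ be the corresponding sums, and let $p_J$ be the orthogonal projection onto $N_J$.

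Each $E_j/N_j$ has dimension one. By the assumption on triples, $E_J/N_J$ has dimension at most two, and $P$ maps it onto $R^2$ when $|J|\ge2$. Hence $E_J\cap\ker P=N_J$, and

$$z=p_Jz+O(|Pz|),\qquad z\in E_J.\tag{4}$$

The lemma is a variant of the boundedness theorem for successive projections [7, 8]. Summable errors are treated in [9]; ours are only bounded.

**LEMMA 3.** *For each $C$ there is a $C'$ with the following property. Suppose $|z_0|\le C$ and $|Pz_n|\le C$ for all $n$. Suppose also that each step $n\ge1$ has an index $j$ with $z_n-z_{n-1}\in E_j$ and $|p_jz_n|\le C$. Then $|z_n|\le C'$ for all $n$.*

*Proof.* We show by induction on $|J|$ that $|p_Jz_n|$ increases by at most $O(1)$ over any stretch of steps with indices in $J$. With $J$ the set of all indices, the lemma then follows from (4). The case $|J|=1$ is clear.

Put $y_n=p_Jz_n$. Over a stretch with indices in a proper subset $I$ of $J$, the vector $(1-p_I)y_n$ changes by $O(1)$, by (4). The norm of $p_Iy_n$ increases by at most $O(1)$, by induction. A single step with index $j$ gives $y_n=(1-p_j)y_{n-1}+O(1)$.

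Divide the steps into rounds, a round ending as soon as every index of $J$ has been used. Between any two times in a round, $|y_n|$ increases by at most $O(1)$. It is therefore enough to show that a complete round starting with a sufficiently large norm $t$ ends with norm at most $t$.

Otherwise there are rounds with $t\to\infty$ throughout which $|y_n|=t+O(1)$. We may assume that the indices first appear in the same order in all of them, and that they start at $t\zeta+o(t)$ for a unit vector $\zeta\in N_J$. Suppose that $y_n=t\zeta+o(t)$ just before $j$ first appears, and that $\zeta\perp N_i$ for all earlier indices $i$. The step with index $j$ preserves the norm up to $O(1)$, so $\zeta\perp N_j$ and $y_n$ remains $t\zeta+o(t)$. If the indices used so far form a proper subset $I$, then $p_Iy_n=o(t)$. The two estimates for such stretches keep $y_n=t\zeta+o(t)$ until the next new index. At the end of the round we obtain $\zeta\perp N_J$, a contradiction. ∎

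We now assume (N) and describe the samples. A length $\epsilon$ will be chosen small after the other constants, and $h$ will be chosen large after the sample locations. Constants in $O(\epsilon)$ and $O(\epsilon^2)$ depend on neither $\epsilon$ nor $h$.

*Auxiliary points.* For each vertex $v$ and each line $H_j$ through it, let $L_0$ be the normal of $H_j$ at $v$. Choose $q^+,q^-\in L_0$ whose projections on the lines other than $H_j$ are not vertices.

- If $L_0\not\subset D$, use (N) to give $q^+$ and $q^-$ opposite colors.
- If $L_0\subset D$, it is the second line through $v$. Take $q^+$ and $q^-$ inside its two edges adjacent to $v$.

Choose also two points $g^\pm$, with $\sigma(g^\pm)=\pm1$, none of whose projections is a vertex. Fix $R$ so that (3) holds and $B_{R-1}$ contains the vertices, all these points, and their projections. Require also that the convex hull of $D\cap B_R$ contain the unit discs about all the $q^\pm$.

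*Centers.* Let $\Gamma$ consist of the vertices, the points $g^\pm$, and finitely many further points of $D\cap B_{R+3}$ at distance at least $r/2$ from the vertices. Put $w_g=r^2$ for a vertex, $w_g=2r^2$ for $g^\pm$, and $w_g=0$ for the other centers. Choose $r>0$, and then $c>0$, so small that for any such $\Gamma$

$$\min\{1,\ell_j(g)^2\}\ge w_g+10c,\qquad g\in\Gamma\setminus H_j.\tag{5}$$

Place the further centers so that consecutive centers on a line are within $r$ if one is a vertex, and within $\sqrt c$ otherwise. Let $D_0$ be the union of the segments joining the extreme centers of each line, and require $D_0\supset D\cap B_{R+2}$. Define

$$\phi(x)=\min_{g\in\Gamma}\bigl(|x-g|^2-w_g\bigr).$$

If $y=tg+(1-t)g'$ lies between consecutive centers, averaging gives

$$\phi(x)\le|x-y|^2+t(1-t)|g-g'|^2-tw_g-(1-t)w_{g'}.$$

Consequently

$$\phi(x)\le|x-y|^2+c,\qquad y\in D_0.\tag{6}$$

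*Levels.* For a normal $L$ of $H_j$, let $s(L)$ be $\alpha_j$ times the distance from its foot to the nearest vertex on $H_j$. Its *level* is $k=\lfloor\log_\lambda(s(L)/\epsilon)\rfloor$, which may be $-\infty$. The constants $\alpha_j>0$ and $\lambda>1$ are chosen as follows.

Near $v=H_i\cap H_j$ write $x=v+\xi u_i+\xi'u_j$, and call the normals of $H_i$ and $H_j$ through $x$ *companions*. If their levels differ by at most one, then

$$\lambda^{-2}\le\frac{\alpha_j|\xi|}{\alpha_i|\xi'|}\le\lambda^2.$$

Choose the $\alpha_j$ generically near 1, and then $\lambda$ near 1. These four closed cones then contain none of the directions $\pm u_l$, and in them $\ell_i$ and $\ell_j$ have the signs of $\xi$ and $\xi'$. For $x$ in the cones and near $v$, the distance from $x$ to $D$ is at least a constant times $|x-v|$. So is $s(L)$ for every normal $L$ through $x$. Hence there is a positive integer $k_0$, independent of $\epsilon$, such that all normals through $x$ have level at least $k-k_0$ when one of the companions has level $k$.

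Next let $\gamma\in H_j$. Consider the $t$ for which one of the points $\gamma\pm tu_j$ lies on a normal of negative level belonging to another line. These $t$ form a bounded number of intervals of length $O(\epsilon)$. For a suitable constant $A$, some interval $I_\gamma\subset[\epsilon,A\epsilon]$ of length $\epsilon$ avoids them. Choose $k_1>0$ so that the foot of a normal of level at least $k_1$ is farther than $3A\epsilon$ from the other lines. Finally put

$$\eta=\frac{c}{k_0+k_1},\qquad K=(2R+8)^2,$$

and choose an integer $k_2$ with $\eta k_2\ge2K+2c$.

*Targets.* On each normal $L\not\subset D$, of level $k$, we mark two segments of opposite colors, its *targets*.

(i) If $k\ge k_1$, they consist of the points $\gamma(L)\pm tu_j$ with $t\in I_{\gamma(L)}$.

(ii) If $-k_2<k<k_1$, they are the two segments near the vertex on which the companion of $L$ has level $k-\operatorname{sgn}k$.

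(iii) If $k\le-k_2$, then $L$ is close to one of the normals $L_0$. The targets are segments of small fixed length centered at the points of $L$ nearest to $q^+$ and $q^-$.

The other normals through a point of a target have level at least $0$, $k-k_0$, and $k_1$ in the three cases respectively. The lengths of the targets have a positive lower bound.

*Clusters.* Let $J(g)$ index the lines through the center $g$. The *cluster* of $g$ consists of the one, two, or four points $g+\sum_{j\in J(g)}\pm t_ju_j$. For a center on one line take $t_j\in I_g$. For a vertex, choose the two $t_j$ so that the companions at the four points have level 0. All normals through cluster points then have level at least $-k_0$.

Define $\mu_g(a)=\sigma(a)e^{h(w_g+|a-g|^2)}$ on the cluster. Expansion gives

$$F_{\mu_g}(x)=\sigma_g\,e^{h(w_g-|x-g|^2)}\prod_{j\in J(g)}2\sinh\bigl(2ht_j\ell_j(x)\bigr),\tag{7}$$

where $\sigma_g=\prod_{j\notin J(g)}\operatorname{sgn}\ell_j(g)$. The same formula, with $\cosh$ for $\sinh$ and without $\sigma_g$, gives $F_{|\mu_g|}$.

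*Sentinels.* Call a normal *exceptional* if it is of type (iii), with $L_0\subset D$, and has level less than $-k_2-k_0$. Such a normal meets no cluster and no target of another normal. The clusters and the targets of the nonexceptional normals stay a positive distance from $D$. Take $\delta\le\epsilon$ below this distance, and take $G$ from Lemma 2.

For each exceptional normal through a sentinel, take the midpoints of its two targets and their mirror images in $L_0$. The images are the midpoints of the targets of the reflected normal. Let $G'$ be the set of all these points, and let $S_0$ be the union of $G$, $G'$, and the clusters.

A *core* at a vertex $v$ is a parallelogram whose sides lie on normals of level 0 at $v$, with one corner in each of the four cones. Its corners alternate in color. We also use the word "side" for the normal containing a side.

**LEMMA 4.** *There are a group $\Lambda$ and a finite set $T$, with $S_0\subset T\subset\Lambda$, having the following properties.*

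(a) *Each normal that meets $T$ and has its foot in $B_R$ is assigned a point of $T$ in each of its targets. Every point of $T\setminus S_0$ is so assigned. The points assigned to exceptional normals lie in $G'$.*

(b) *Certain cores with corners in $T$ are selected, at most one at $v=H_i\cap H_j$ in each coset of $\Lambda_i+\Lambda_j$. The points assigned to a side of a selected core are its two corners.*

(c) *The normals of level 0 meeting $T$ carry numbers $\rho(L)\in[0,\epsilon^2]$. If $L$ is not a side of a selected core, its companions at both assigned points have smaller $\rho$.*

*Proof.* Generate $\Lambda$ by $S_0$, by the triples required before (4), and by one vector in each direction $u_j$ that is shorter than all targets. Bounds $O(1)$ in this proof may depend on $\Lambda$ but not on the normal considered.

Let $L$ be a normal of $H_i$ that meets $\Lambda$ and has its foot in $B_R$. Then $L\cap\Lambda$ is a coset $z+\Lambda_i$, and we may take $Pz=O(1)$. Round $z-p_iz$ to a nearest point of this coset in $E$, and add a bounded multiple of the short vector. This gives a *provisional* point $z'$ in each target, with $p_iz'=O(1)$.

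Suppose $L$ has level 0 at $v=H_i\cap H_j$. Write $p=p_{\{i,j\}}$, let $z_L$ be one of the provisional points of $L$, and put $\beta(L)=|pz_L|$. By (4), the two provisional points differ by $O(1)$ in $E$. If $L'$ is the companion at either of them, (4) also gives

$$pz_{L'}=(p-p_j)(p-p_i)z_L+O(1).$$

The two factors are orthogonal projections whose ranges meet only in 0, so their product has norm less than one. Hence there is a $\beta_0$ such that $\beta(L)>\beta_0$ implies $\beta(L')<\beta(L)$.

Consider a coset of $\Lambda_i+\Lambda_j$ that meets a normal $L$ of level 0 at $v$ with $\beta(L)\le\beta_0$. Adding bounded multiples of the two short vectors to $z_L$, form one core in this coset. Its corners satisfy $pz=O(1)$.

To each side of this core, and to each such normal $L$ meeting the coset, assign its intersections with the two sides belonging to the other line. These points lie in $\Lambda$ and in the targets. They too satisfy $pz=O(1)$. Indeed, the difference between $z_L$ and a corner is bounded in $E$ by (4), and its components in $\Lambda_i$ and $\Lambda_j$ are bounded because $E_i\cap E_j=0$.

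Assign to the exceptional normals meeting $S_0$ the midpoints of their targets, and to the remaining nonexceptional normals their provisional points. Put $\rho=0$ on the sides of the cores, and $\rho=\epsilon^2(1+\beta)/(2+\beta)$ on the other normals of level 0. This gives (c).

Let $T$ be the smallest set containing $S_0$ and the assigned points of every normal that meets $T$ with foot in $B_R$. Each point of $T$ ends a chain that starts in $S_0$ and satisfies the hypotheses of Lemma 3 with a common $C$. Thus $T$ is a bounded set of lattice points in $E$, and is finite. If one side of a core meets $T$, all four corners belong to $T$; these are the cores we select. ∎

We next choose the weights. Let $\mu_0$ be either of the two functions $\sum_g\mu_g+\mu_{g^\pm}$.

**LEMMA 5.** *For all large $h$ there is an admissible $\mu=\mu_0+\mu_1+\mu_2$, with support between $S_0$ and $T$, whose imbalances all vanish. Here $\mu_1$ and $\mu_2$ are admissible, and*

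- *$\mu_1$ is supported within $O(\epsilon)$ of $D\cap B_{R+1}$ and has total weight at most $e^{-7ch}$;*
- *$\mu_2$ is supported on targets of type* (iii) *and has total weight at most $e^{-(K+c)h}$.*

*Proof.* Begin with $\mu_0$, and give all points of $G\cup G'$ a common weight $\tau>0$, which may be as small as we please. By (3), a normal with foot outside $B_R$ contains no assigned point and only mirror pairs of equal weight. It is balanced and will remain so.

Let $\mathcal N$ be the set of the other normals meeting $T$, with one side of each selected core omitted. For a normal of level $k$ put

$$\omega(L)=\begin{cases}\eta\min(k,k_1),&k>0,\\ \rho(L)-|\gamma(L)-v|^2,&k=0,\\ \eta\min(-k,k_2),&k<0,\end{cases}$$

where $v$ is the vertex near the foot. Suppose $L\in\mathcal N$ is not a side of a selected core, $a$ is assigned to $L$, and $L'\neq L$ is a normal through $a$. We claim that

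$$\omega(L')-\ell_{L'}(a)^2<\omega(L)-\ell_L(a)^2.\tag{8}$$

In type (i), $\omega(L')\le\eta k_1=\omega(L)$, and the line to which $L$ belongs is strictly the nearest to $a$. In type (iii), the right side is at least $\eta k_2-K>c$, while $\omega(L')\le c$.

In type (ii), first let $L'$ be the companion. If $k\ne0$, then $\omega$ decreases by $\eta-O(\epsilon^2)$, and both squared distances are $O(\epsilon^2)$. If $k=0$, the two sides of (8) are $\rho(L')-|a-v|^2$ and $\rho(L)-|a-v|^2$, and Lemma 4(c) applies. If instead $L'$ belongs to a third line, then

$$\omega(L')\le\eta\max(k_1,|k|+k_0)\le\omega(L)+c+O(\epsilon^2),$$

whereas $\ell_{L'}(a)^2\ge9c$ by (5). This proves (8).

Measure imbalances by the norm

$$\|\Delta\|=\sum_{L\in\mathcal N}|\Delta(L)|e^{h\omega(L)}.$$

For each $L\in\mathcal N$ and each sign, we find an admissible function with imbalance $\pm1$ on $L$ whose remaining imbalances have norm at most $\frac12e^{h\omega(L)}$. If $L$ is not a side of a selected core, put weight $e^{h\ell_L(a)^2}$ at the assigned point $a$ of the required color. By (8), this works for large $h$.

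If $L$ is such a side, begin in the same way at the corner of the required color. Cancel the imbalance on the adjacent side by using the next corner, which has the opposite color. Continue until the omitted side is reached. The weights used are $e^{O(h\epsilon^2)}$. The remaining imbalances on $\mathcal N$ belong to third lines, where $\omega\le c$ and the squared distance is at least $9c$. So their norm is small enough.

By (7), each cluster is balanced for the lines through its center. By (5), its other imbalances are $O(e^{-h(10c-O(\epsilon))})$, and they occur on normals with $\omega\le c$. For large $h$ and small $\tau$, the initial norm is thus at most $e^{-8ch}$.

Cancel all imbalances on $\mathcal N$ simultaneously by nonnegative multiples of the functions just found, and repeat. The norm is at least halved at each stage. The corrections form a convergent series of admissible functions on the finite set $T$, and in the limit $\mathcal N$ is balanced.

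The multiples used for $L$ sum to at most $2e^{-8ch-h\omega(L)}$. In types (i) and (ii), the functions have total weight $e^{O(h\epsilon^2)}$ and $\omega\ge-O(\epsilon^2)$. In type (iii), they have weight at most $e^{hK}$ and $\omega\ge2K+2c$. Put the former corrections and the weights on $G$ into $\mu_1$, and the latter corrections and the weights on $G'$ into $\mu_2$. The stated bounds follow.

It remains to treat the omitted sides. Let a selected core at $v=H_i\cap H_j$ lie in the coset $X$ of $\Lambda_i+\Lambda_j$. Group the terms of $\sum_{a\in X}\mu(a)e^{-h|a-v|^2}$ first by normals of $H_i$ and then by normals of $H_j$. Subtraction gives

$$\sum_L\pm\Delta_\mu(L)e^{-h|\gamma(L)-v|^2}=0,$$

where $L$ runs over the normals of these two lines that meet $X$. Only omitted sides can contribute. The side omitted from this core has a coefficient of magnitude at least $e^{-O(h\epsilon^2)}$. By Lemma 4(b), any other omitted side in the sum belongs to a different vertex. By (5), its coefficient has magnitude at most $e^{-9ch}$.

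These equations, one for each selected core, form a strictly diagonally dominant system for large $h$. Hence the omitted sides are balanced too. ∎

We now know that $F_\mu$ vanishes on $D$, and must exclude other zeros. Put

$$\Pi(x)=\prod_j\min\{1,h|\ell_j(x)|\}.$$

For large $h$, at most two lines pass within $1/h$ of any point $x$. If $\nu$ is supported on $T$ and $F_\nu$ vanishes on those lines, then

$$|F_\nu(x)|\le C\,\Pi(x)F_{|\nu|}(x),\tag{9}$$

with $C$ independent of $x$, $\nu$, and $h$. To see this, note that $e^{h|z|^2}F_\nu(z)$ is a linear combination of the functions $e^{2ha\cdot z}$. Within $O(1/h)$ of $x$, its derivatives of order $n\le2$ are $O(h^ne^{h|x|^2}F_{|\nu|}(x))$. Now apply the mean value theorem once in each coordinate $\ell_j$ belonging to a nearby line.

**LEMMA 6.** *There is a $b>0$ such that, for all large $h$, the function $\mu$ of Lemma 5 satisfies*

$$\sigma(x)F_\mu(x)\ge b\,\Pi(x)F_{|\mu|}(x)\quad\text{for all }x.\tag{10}$$

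*Proof.* Let $Q$ be the convex hull of $\Gamma$. It contains the targets of type (iii), and averaging over the centers gives $|x-a|^2\ge\phi(x)-K$ for $a\in Q$.

The interior of $Q$ contains $D\cap B_{R+1}$. For $a$ within $O(\epsilon)$ of this set we have $|x-a|^2\ge\phi(x)-2c$. Indeed, for $|x|$ beyond a bound independent of $\epsilon$, this holds because $Q$ contains a disc of fixed radius about $a$. For the remaining $x$ it follows from (6). Lemma 5 now gives

$$F_{|\mu_1+\mu_2|}(x)\le2e^{-h(\phi(x)+c)}.\tag{11}$$

Say that a center $g$ is *screened* from $x$ if some line $H_j$ not containing $g$ separates $g$ from $x$ or passes within $1/h$ of $x$. Suppose first that $H_j$ meets the segment from $g$ to $x$ at $y$. Let $y'$ be the point of the segment of $D_0$ on $H_j$ nearest to $y$, and put $t=\min\{1,|\ell_j(g)|\}$. Then $|y-g|\ge|y-y'|+t$. This is clear if $y=y'$, and otherwise it follows from $\pi_jg\in B_R$. Thus $|x-g|\ge|x-y'|+t$, and (5) and (6) give

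$$|x-g|^2-w_g-\phi(x)\ge9c+2t|x-y'|.$$

The left side is a Lipschitz function of $x$. So for large $h$ it is at least $c'(1+|x|)$ whenever $g$ is screened, with $c'>0$ independent of $\epsilon$. Since $t_j=O(\epsilon)$, the formula for $F_{|\mu_g|}$ gives

$$F_{|\mu_g|}(x)\le4e^{-h(\phi(x)+c'/2)}\quad\text{for screened }g.\tag{12}$$

Fix $x\notin D$, and let $\nu$ be the part of $\mu_0$ coming from the unscreened centers. A center attaining the minimum $\phi(x)$ is unscreened, so $F_{|\nu|}(x)\ge e^{-h\phi(x)}$. For each unscreened center, (7) gives

$$\frac{\sigma(x)F_{\mu_g}(x)}{F_{|\mu_g|}(x)}=\prod_{j\in J(g)}\tanh\bigl(2ht_j|\ell_j(x)|\bigr)\ge b'\,\Pi(x),$$

where $b'>0$ is independent of $x$ and $h$.

An unscreened center lies on every line within $1/h$ of $x$. Hence $F_\nu$ vanishes on these lines, and so does $F_{\mu-\nu}$. By (11) and (12), the ratio $F_{|\mu-\nu|}(x)/F_{|\nu|}(x)$ tends to zero with $1/h$, uniformly in $x$. Applying (9) to $\mu-\nu$ proves (10). ∎

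**THEOREM 1.** *A union $D$ of $m\ge2$ lines in general position in $R^2$ is an identity surface, for some weights and some $h$, iff it satisfies* (N). *In that case it is an identity surface for every sufficiently large $h$, with samples taken from a fixed finite set and with equal total weight in the two classes.*

*Proof.* Necessity is Lemma 1. Assume (N), and let $\mu^+$ and $\mu^-$ be the results of Lemma 5 for the two choices of $\mu_0$. The weights at $g^\pm$ dominate all others, so

$$\sum_a\mu^\pm(a)=\pm e^{2hr^2}(1+o(1)).$$

For large $h$, some convex combination $\mu$ of $\mu^+$ and $\mu^-$ therefore has sum zero. It is admissible and balanced, and it satisfies (10). Hence its pf surface is exactly $D$.

Its support lies between $S_0$ and $T$, and we check the hypotheses of Lemma 2. A two-point cluster is symmetric in its own line, and each point of $G'$ has its mirror image in the corresponding $L_0$. For every other choice of a sample $a\notin G$ and a line $H_j$, the construction gives $|\ell_j(a)|\ge\delta$ and $\pi_ja\in B_R$. In particular these samples are at least $\delta$ from the vertices. Thus the n-n surface is also $D$. ∎

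When the lines are rational, the weights can be removed.

**THEOREM 2.** *Let $D$ be a union of $m\ge2$ lines in general position, defined by rational equations and satisfying* (N). *Then for some $n$ and $h$ there are $n$ rational samples in each class, not necessarily distinct, whose n-n surface and unweighted pf surface both equal $D$.*

*Proof.* Projections and reflections in the lines preserve rational points. Rational points are dense on these lines, on their rational normals, and on circles with rational center and radius. Hence the auxiliary points, centers, clusters, sentinels, and generators of $\Lambda$ can all be chosen rational.

The numbers $\ell_j(a)^2$, $a\in T$, are then rational; let $M$ be a common denominator. Take for $h$ a large integer multiple of $M\log2$, and take $\mu$ from Theorem 1. On the support of $\mu$, the conditions that all imbalances vanish and that the sum be zero form a linear system with rational coefficients.

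For any $\theta>0$ this system has a rational solution $\tilde\mu$ with $|\tilde\mu-\mu|\le\theta|\mu|$. If $\theta<\min(1,b/C)$, then $\tilde\mu$ has the same samples and classes as $\mu$. By (9) and (10), it also has the same pf surface. Clear denominators, and repeat each sample according to its weight. ∎

For $m\ge3$, none of these examples has the mirror symmetry of [1, Theorem 1]. The centroid of a finite set symmetric in all the lines would have to lie on all of them.

## 4. DETERMINING IDENTITY

By Theorem 1, one can decide whether given lines in general position form an identity surface without constructing any samples. Only the normals at vertices need to be examined.

**ALGORITHM I** (Realizability of lines in general position).

I1. List the ordered pairs $(i,j)$, $i\ne j$, with $u_i\cdot u_j\ne0$.

I2. If the list is empty, stop: $D$ is an identity surface. Otherwise remove a pair from it, and let $v=H_i\cap H_j$.

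I3. For each $l$ with $u_l\cdot u_i\ne0$, compute $t_l=-\ell_l(v)/(u_l\cdot u_i)$. Sort these numbers.

I4. If every value occurs twice, stop: $D$ is not an identity surface. Otherwise go to I2.

The points $v+t_lu_i$ are the crossings of the normal with $D$, and a value occurs twice exactly at a vertex. The algorithm uses $O(m^3\log m)$ arithmetic operations and comparisons. For small $m$ it gives the following results, with weights allowed.

(i) Two crossing lines form an identity surface iff they are perpendicular.

(ii) The three side lines of a triangle form an identity surface iff the triangle has no right angle. Indeed, a normal at a vertex that is not itself a side crosses the opposite side line at a nonvertex point, unless it is parallel to that line.

(iii) Four lines in general position form an identity surface iff none of the three diagonals of their complete quadrilateral is perpendicular to one of the lines.

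For $m\ge3$, failure requires a normal at a vertex to be parallel to a third line or to pass through a second vertex. These conditions define a set of measure zero. Hence almost every set of $m\ge3$ lines is an identity surface.

## 5. CONCLUDING REMARKS

With weights allowed and $h$ large, agreement of the two classifiers places only one restriction on lines in general position, namely (N). Theorem 2 shows that the same is true of the unweighted classifiers for rational lines and a suitable $h$, if samples may be repeated.

The planar examples extend to cylinders in $R^d$, but the generic behavior in higher dimensions is different. By Lemma 1, if an even number of hyperplanes through a common point form an identity surface, then each is perpendicular to another.

We have not classified arrangements with parallel lines or triple points, and the construction gives no useful bound on the number of samples. We also leave open which of the surfaces of Theorem 1 can be obtained from samples that are both distinct and equally weighted.
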